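# Limits of Structural Monotonicity in Transmission Scheduling for Remote State Estimation with Hidden Channel Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transmission scheduling over a channel with a hidden mode, the value function is known to increase with the belief in the monotone likelihood ratio (MLR) order when the mode transition kernels are totally positive of order two (TP2). For an observable mode, first-order stochastic dominance suffices. We ask how much of this gap can be closed and prove converse results for every Schur stable plant, with discount factors close to one. First, for general scheduling actions and at least five modes, MLR is exactly the order respected by all value functions, provided that the smaller belief is not confined to the four best modes. Second, TP2 cannot be replaced by any weaker comparison between rows. Any two distributions that are not MLR ordered occur as the only misordered pair of rows in a problem, with six additional modes, in which a better mode costs strictly more than a worse one. Third, for optimal stopping the known conclusion can be strengthened, and the exact order is the reversed hazard rate order. A five-mode example shows that the threshold structure can fail for a stochastically monotone channel.

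## I. INTRODUCTION

A sensor that reports over a lossy link must weigh estimation error against the cost of communication. When the channel state is known, the optimal cost typically grows with the holding time and with channel degradation, and this leads to threshold policies [3], [4].

Sasahara [1] carried this structure over to a hidden binary mode by state-space folding and derived a threshold rule for optimal stopping. Mitsuhashi and Sasahara [2] extended the analysis to any finite number of modes. Their result, the strongest we know for this model, assumes TP2 mode transitions and concludes that the value function is MLR increasing. Both works belong to the theory of monotone partially observable Markov decision processes (POMDPs) [5], [6].

With more than two modes, the assumption is restrictive and the conclusion leaves many beliefs incomparable. Fully observed problems need only stochastically monotone kernels, a contrast noted in [7]. It is known that TP2 is necessary for a kernel to preserve the MLR order [6, Theorem 11.10], and that likelihood ratio conditions characterize monotone posteriors and monotone static decisions [8], [9]. These facts show that the usual proof needs TP2. They do not show that the theorem needs it, because an optimal cost can be monotone even when the filter is not.

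This paper gives converses for the value function itself. For general actions, neither the MLR order (Theorem 1) nor the TP2 comparison of rows (Theorem 2) can be relaxed. The constructions use a Schur stable plant, at least five modes, action-dependent kernels, and a discount factor near one. Theorem 1 also needs a mild support condition. For optimal stopping, we extend the conclusion of [2] to the reversed hazard rate order and prove that no larger order is possible (Theorem 3).

Section II recalls the stochastic orders, and Section III states the model. Section IV proves the three theorems. Section V gives an example that can be checked by hand, and Section VI lists what remains open.

*Notation:* The point mass at mode $\theta$ is $e_\theta$, and $|x|$ is the sum of the entries of a nonnegative vector $x$. Monotonicity is non-strict unless stated otherwise.

## II. MATHEMATICAL PRELIMINARIES

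Let $\beta,\beta'$ be probability mass functions on $\Theta=\{0,\dots,M\}$, with distribution functions $F,F'$.

**Definition 1.** We write

- $\beta\le_{\rm r}\beta'$ (MLR order) if $\beta(i)\beta'(j)\ge\beta(j)\beta'(i)$ for all $i<j$;
- $\beta\le_{\rm rh}\beta'$ (reversed hazard rate order) if $F(i)F'(j)\ge F(j)F'(i)$ for all $i<j$;
- $\beta\le_{\rm s}\beta'$ (first-order dominance) if $F\ge F'$.

Each relation implies the next. They coincide for $M=1$ and are distinct for $M\ge2$ [10]. A kernel is *TP2* if row $i$ is below row $j$ in $\le_{\rm r}$ whenever $i<j$. It is *stochastically monotone* if the same holds for $\le_{\rm s}$.

Let $\beta^{\vee k}$ be the law of $\max\{\theta,k\}$ for $\theta\sim\beta$. The following representation is classical; see [10], [11].

**Lemma 1.** If $\beta\le_{\rm rh}\beta'$, then $\beta'$ is a convex combination of $\beta^{\vee0},\dots,\beta^{\vee M}$.

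*Proof.* Put $G=F'/F$ where $F>0$, and $G=0$ elsewhere. Then $G$ is a distribution function and $F'=FG$. Thus $\beta'$ is the law of the maximum of $\theta\sim\beta$ and an independent variable with distribution function $G$. □

## III. PROBLEM FORMULATION

### A. Estimation Cost and Channel Model

We use the model of [1], [2]. The plant $({\rm A},{\rm C})$ is observable, its noise covariances are ${\rm Q}\succeq0$ and ${\rm R}\succ0$, and $({\rm A},\sqrt{\rm Q})$ is controllable. Let $\bar{\rm P}$ be the steady-state error covariance of the local Kalman filter, and let $h({\rm X})={\rm AXA}^{\sf T}+{\rm Q}$. The holding time $\tau$ counts the steps since the last successful transmission. The estimation cost $c_{\rm s}(\tau)={\rm Tr}\,h^\tau(\bar{\rm P})$ is increasing.

For a Schur stable plant, $c_{\rm s}$ has a finite limit $c_{\rm s}(\infty)$. Moreover, $c_{\rm s}(1)>c_{\rm s}(0)$. Otherwise $\bar{\rm P}=h(\bar{\rm P})$ would be the positive definite controllability Gramian, and the measurement update would force ${\rm C}\bar{\rm P}=0$, contradicting observability.

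At each step the scheduler chooses an action $a$ from a finite set and pays $c_{\rm s}(\tau)+c_{\rm a}(a)$. The hidden mode moves from $\theta$ to $\theta'$ with probability $P_{\rm c}(\theta'|\theta,a)$. The transmission then succeeds with probability $\lambda(\theta',a)\in(0,1)$, which is decreasing in $\theta'$. The scheduler observes $\zeta=0$ for success and $\zeta=1$ for failure. The next holding time is $y(\tau,\zeta)=\zeta(\tau+1)$.

**Assumption 1.** The kernel $P_{\rm c}(\cdot|\cdot,a)$ is TP2 for every $a$.

**Assumption 2.** $(1-\min\lambda)\rho({\rm A})^2<1$, where $\rho$ is the spectral radius.

Assumption 2 is automatic for Schur stable plants. For such plants we also use success probabilities $0$ and $1$ in constructions. This is harmless: replacing $\lambda$ by $(1-2u)\lambda+u$ changes every discounted policy cost by $O(u)$, uniformly in the initial state.

### B. POMDP Formulation

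Let $\sigma(\beta,\zeta,a)$ be the probability of outcome $\zeta$ under belief $\beta$, and let $T(\beta,\zeta,a)$ be the updated belief. Put
$$
(E_av)(\tau,\beta)=\sum_\zeta\sigma(\beta,\zeta,a)\,v\big(y(\tau,\zeta),T(\beta,\zeta,a)\big).
$$
For a discount factor $\gamma\in(0,1)$, the value function satisfies
$$
V=\min_aQ(\cdot,\cdot,a),\qquad Q(\cdot,\cdot,a)=c_{\rm s}+c_{\rm a}(a)+\gamma E_aV .
$$
It is concave in $\beta$, being an infimum of linear functions.

In the *stopping problem*, action $0$ continues with $c_{\rm a}(0)=0$, and action $1$ ends the process with $Q(\tau,\beta,1)=c_{\rm stop}$.

**Proposition 1** ([1] for $M=1$; [2, Lemma 2, Theorems 1 and 2]). Let Assumptions 1 and 2 hold, and order beliefs by $\le_{\rm r}$. Then $T$ is increasing in $\beta$ and $\zeta$, the failure probability $\sigma(\beta,1,a)$ is increasing in $\beta$, and $V$ is increasing in $(\tau,\beta)$. In the stopping problem, the set where stopping is optimal is an upper set in $(\tau,\beta)$.

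Our converses use two modes that are hard to tell apart but differ greatly in long-run cost. Let $J_\lambda(\tau)$ be the discounted estimation cost when transmissions succeed independently with probability $\lambda$.

**Lemma 2.** Let the plant be Schur stable and $\lambda\ge1/4$. Then $J_\lambda(\tau)$ is increasing in $\tau$, $J_\lambda(0)$ is decreasing in $\lambda$, and
$$
J_\lambda(\tau')-J_\lambda(\tau)\le4\big(c_{\rm s}(\infty)-c_{\rm s}(\tau)\big)\quad\text{for all }\tau,\tau'. \tag{1}
$$
If $\gamma=1-\omega^{3/2}$ and $\omega\downarrow0$, then
$$
S:=J_{1/2}(0)-J_{1/2+\omega}(0)
$$
is asymptotic to a positive multiple of $\omega^{-1/2}$.

*Proof.* Put $s=\gamma(1-\lambda)$. The initial holding time matters only until the first success, so
$$
J_\lambda(\tau')-J_\lambda(\tau)=\sum_{t\ge0}s^t\big(c_{\rm s}(\tau'+t)-c_{\rm s}(\tau+t)\big).
$$
This gives monotonicity in $\tau$ and (1). Summing the tail probabilities of the holding time gives
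$$
(1-\gamma)J_\lambda(0)=\psi(s):=c_{\rm s}(0)+\sum_{t\ge1}s^t\big(c_{\rm s}(t)-c_{\rm s}(t-1)\big).
$$
Here $\psi'>0$, and $S\sim\psi'(1/2)\,\omega/(1-\gamma)$. □

## IV. LIMITS OF MONOTONICITY

### A. Issue: Favorable Modes Mask a Violation

Suppose that $\beta\le_{\rm r}\beta'$ fails at two modes $k<l$. We would like to offer a gamble that is profitable in mode $k$ and unprofitable in mode $l$, at odds that only $\beta'$ accepts.

Modes above $l$ can be screened out by one transmission. Modes below $k$ are the obstacle. In a monotone model the gamble is at least as profitable for them as for mode $k$, and $\beta$ may give them far more mass than $\beta'$ does. Revealing these modes does not help, since the scheduler would then gamble with confidence. Theorem 3 will show that this obstacle cannot be removed in stopping problems.

### B. Core Idea: Exits Offered Only after a Success

We place a sequence of noisy probes before the gamble. After a successful probe, and only then, the scheduler may leave at a fixed price. The prices are chosen so that leaving is optimal. Each probe then shrinks the advantage of the favorable modes faster than it shrinks the stake between $k$ and $l$.

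Consider three classes, representing the modes below $k$, mode $k$, and mode $l$. For $n\ge2$, put
$$
z=\tfrac1{2n},\qquad\Lambda={\rm diag}(1,1-z,1-z),\qquad Z=I-\Lambda .
$$
A success multiplies an unnormalized belief by $\Lambda$, and a failure multiplies it by $Z$. Given prices $p_j$, define for $x=(x_0,x_1,x_2)\ge0$
$$
G_n(x)=x_2,\qquad G_{j-1}(x)=\min\{p_j|\Lambda x|,\,G_j(\Lambda x)\}+G_j(Zx)\quad(2\le j\le n). \tag{2}
$$

**Lemma 3.** Let $u,u'\in\mathbb R^3_+$ satisfy $u_1u'_2<u_2u'_1$. There are $n\ge2$ and $p_1,\dots,p_n\in[0,1)$ such that
$$
G_1(u)\ge p_1|u|,\qquad G_1(u')<p_1|u'| .
$$
Moreover, $G_j(x)\le|x|$ for all $j$ and $x$.

*Proof.* Put $r=u_2/(u_1+u_2)$ and $r'=u'_2/(u'_1+u'_2)$, so that $r>r'$. Choose $m\in(0,1)$ and then $n\ge2$ with
$$
m\ge\frac{u_0}{u_0+(u_1+u_2)/2},\qquad rm^{n-1}<r-r' .
$$
Define vectors $\alpha^j$ backward from $\alpha^n=(0,0,1)$. With $v_j=(1-r)\alpha^j_1+r\alpha^j_2$, set
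$$
p_j=m\alpha^j_0+(1-m)v_j,\qquad\alpha^{j-1}=p_j\Lambda\mathbf 1+Z\alpha^j\quad(2\le j\le n),
$$
and let $p_1=\alpha^1_0$. By induction, $\alpha^j\in[0,1]^3$, $\alpha_0^j<1$, and $p_j\in[0,1)$. Taking the first option in (2) gives $G_j(x)\le\alpha^j\cdot x\le|x|$.

Put $D_j=v_j-\alpha^j_0$. Then $D_{j-1}=z(v_j-p_j)=zmD_j$, while $\alpha^j_2-\alpha^j_1$ is multiplied by $z$ at each step. Hence
$$
D_j=r(zm)^{n-j},\qquad\alpha^j_2-\alpha^j_1=z^{n-j}. \tag{3}
$$

Let $x$ be obtained from $u$ by at most $n$ factors from $\{\Lambda,Z\}$. Then $x_2/(x_1+x_2)=r$. Also $x_0\le m|x|$, because $(1-z)^n\ge1/2$. Therefore
$$
\alpha^j\cdot x=v_j|x|-D_jx_0\ge p_j|x|\qquad(1\le j\le n).
$$
Backward induction in (2) now gives $G_j(x)=\alpha^j\cdot x$ whenever $x$ has $j-1$ factors. In particular, $G_1(u)\ge p_1|u|$. Finally, (3) yields
$$
G_1(u')\le\alpha^1\cdot u'=p_1|u'|+(u'_1+u'_2)\,z^{n-1}\big(rm^{n-1}-(r-r')\big)<p_1|u'|.\qquad\square
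$$

Recursion (2) has stages and restricts when an exit may be taken. The scheduling model has neither feature. We will store both restrictions in the small probability of one extra mode.

We first do so in an auxiliary model. A *repair problem* has finitely many actions, each with a kernel, decreasing success probabilities, and a fee of at least $1$. The controller applies actions and observes their outcomes, without discounting. It may quit at any time, and it then pays a penalty $K$ if the mode is not $0$. Let $U(\beta)$ be the infimum of the expected total cost. Deterministic policies suffice.

**Lemma 4.** Let $M\ge4$, let $\beta(\theta)>0$ for some $\theta\ge4$, and suppose $\beta\not\le_{\rm r}\beta'$. There is a repair problem on $\Theta$ with TP2 kernels such that $U(\beta)>U(\beta')$.

*Proof.* The ratio $\beta'/(\beta+\beta')$ is not increasing on the support of $\beta+\beta'$. Hence two consecutive points $k<l$ of this support satisfy $\beta(k)\beta'(l)<\beta(l)\beta'(k)$. Put
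$$
u=\Big(\sum_{\theta<k}\beta(\theta),\ \ \beta(k),\ \ \tfrac12\beta(l)+\eta\sum_{\theta>l}\beta(\theta)\Big),
$$
and define $u'$ from $\beta'$ in the same way. Fix $\eta\in(0,1/2]$ so small that $u_1u'_2<u_2u'_1$, and take $n,z,p_j$ from Lemma 3. For small $\delta,\varepsilon>0$, put
$$
f_j=\sum_{i=j+1}^ni,\qquad L=f_1+1,\qquad K=\delta^{-1/2}\varepsilon^{-n}.
$$
The actions are as follows. A mode stays fixed unless a move is specified.

| Action | Fee | Mode transition | Success probabilities |
|---|---|---|---|
| sort | $2L$ | Modes below $k$ go to $0$, and modes $k,\dots,l-1$ go to $1$. Mode $l$ goes to $2$ with probability $1/2$, and modes above $l$ do so with probability $\eta$; otherwise these go to $3$. | $(1,1,1,\varepsilon,\dots,\varepsilon)$ |
| probe $j$, for $2\le j\le n$ | $j$ | $2\to3$ with probability $\varepsilon^j$, and $3\to2$ with probability $1-\varepsilon$. | $(1,1-z,1-z,\delta,\dots,\delta)$ |
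| exit $j$, for $1\le j\le n$ | $L+f_j+p_j$ | Modes $0,\dots,3$ go to $0$, except that $3\to4$ with probability $\varepsilon^{n-j}$ if $j\ge2$. | all $1$ |
| gamble | $L$ | Modes $0,\dots,3$ go to $0$, except that $2\to4$ with probability $1/K$ and $3\to4$ with probability $\delta$. | all $1$ |

For $\delta\le1/2$ and $1/K\le\delta$, the rows of every kernel are MLR ordered and the success probabilities are decreasing. We call the exits and the gamble *closing* actions. A sort followed by exit $1$ costs $4L-1+p_1$ and incurs no penalty, so $U<4L$.

A *history* is a finite sequence of actions and outcomes that has positive probability. For a history, let $x_\theta$ be the joint probability of its outcomes and of the current mode being $\theta$. Quitting there contributes $K\sum_{\theta\ge1}x_\theta$ to the expected penalty. Call a history *cheap* if its fees total less than $4L$. There are finitely many cheap histories.

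*Step 1: the order of actions is forced.* Start from $\beta$, fix $\delta$, and let $\varepsilon\to0$. We claim that the penalty contribution of a cheap history tends to infinity unless the history has one of these forms:

1. a sort with either outcome, then exit $1$;
2. a successful sort, probes $2,\dots,j$ in order, then exit $j$, where $j\ge2$;
3. a successful sort, probes $2,\dots,n$ in order, then the gamble.

The largest mode in the support of $\beta$ is at least $\max\{4,l\}$. Every action other than the sort fixes this mode and retains at least a fraction $\delta$ of its mass. The contribution therefore diverges unless the history contains a sort. A cheap history contains at most one.

Just after the sort,
$$
x_2+x_3=\Omega(1),\qquad x_3=\Omega(\varepsilon^\ell), \tag{4}
$$
with $\ell=1$ after success and $\ell=0$ after failure. Probe $i$ retains a fixed fraction of $x_2+x_3$. It leaves on mode $3$ a mass of at least
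$$
\delta(\varepsilon^ix_2+\varepsilon x_3)\ge\delta\max\{\varepsilon^i(x_2+x_3),\ \varepsilon x_3\}.
$$
Thus it preserves (4), with $\ell$ replaced by $\min\{\ell+1,i\}$.

By (4), the contribution diverges unless a closing action follows the sort. A cheap history then contains exactly one closing action. If this is exit $1$, the sort and the exit already cost at least $4L-1$, so the history has form 1.

Otherwise it is exit $j$ with $j\ge2$, or the gamble, for which we put $j=n$. This action puts mass $\Omega(\varepsilon^{\ell+n-j})$ on mode $4$, and later probes retain a fixed fraction of that mass. The contribution is $\Omega(\varepsilon^{\ell-j})$, which diverges unless $\ell\ge j$.

Reaching $\ell\ge j$ requires at least $j-1$ probes between the sort and the closing action, and at least $j$ if the sort failed. The last $j-1$ of them must have indices at least $2,\dots,j$, respectively. The fees therefore total at least
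$$
2L+(2+\dots+j)+L+f_j=4L-1 .
$$
A larger index or any further action adds at least $1$. This proves the claim.

*Step 2: an exit requires a success.* Along forms 2 and 3, the vector $(x_0,x_1,x_2)$ before the closing action converges, as $\varepsilon\to0$, to the corresponding product of $\Lambda$'s and $Z$'s applied to $u$.

By induction, $x_3\le j\varepsilon^j$ after probe $j$, and $x_3\le\delta j\varepsilon^j$ if that probe succeeded. The penalty contribution of exit $j$ is $\delta^{-1/2}\varepsilon^{-j}x_3$, which is at most $n\sqrt\delta$ after a success. The contribution of the gamble lies between $x_2$ and $x_2+n\sqrt\delta$. These statements also hold from $\beta'$, with $u'$ in place of $u$.

From $\beta$, a failed probe $j$ leaves $x_3\ge\varepsilon^jz^nu_2/4$ for small $\varepsilon$. Exit $j$ then contributes at least $\delta^{-1/2}z^nu_2/4$. Since $u_2>0$, we can fix $\delta$ so small that
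$$
\delta^{-1/2}z^nu_2/4>4L,\qquad n2^n\sqrt\delta<p_1|u'|-G_1(u'). \tag{5}
$$

*Step 3: comparison.* Consider a policy from $\beta$ with expected cost at most $4L$, and let $\varepsilon$ be small. By Step 1 and (5), any cheap history at which it quits has one of the three forms, with a successful last probe in form 2.

Subtract $4L-1$ from all total costs. In the limit, these histories offer the choices in (2), at no lower cost. Any departure from them costs at least $1$ per unit of probability. This is no improvement, because $G_j(x)\le|x|$ and $p_1<1$. Backward induction and Lemma 3 give
$$
\liminf_{\varepsilon\to0}U(\beta)-(4L-1)\ge p_1(1-|u|)+\min\{p_1|u|,G_1(u)\}=p_1 .
$$
From $\beta'$, apply the sort, take exit $1$ after failure, and follow (2) after success. By Step 2 and (5),
$$
\limsup_{\varepsilon\to0}U(\beta')-(4L-1)\le p_1(1-|u'|)+G_1(u')+n2^n\sqrt\delta<p_1 .
$$
Every sufficiently small $\varepsilon$ therefore works. □

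### C. Necessity of the MLR Order and of TP2

A repair problem becomes a scheduling problem as follows. Take $\gamma$ and $S$ as in Lemma 2. Keep all actions, and let their action costs be their fees multiplied by $S/K$. Add an action *wait*, which has zero action cost and the identity kernel. Its success probability is $1/2+\omega$ in mode $0$ and $1/2$ in the other modes.

**Lemma 5.** For every Schur stable plant and every repair problem,
$$
\frac KS\big(V(\tau,\beta)-J_{1/2+\omega}(0)\big)\to U(\beta)\qquad(\omega\downarrow0),
$$
uniformly in $(\tau,\beta)$.

The proof is deferred to the Appendix. We can now identify the order that all value functions respect.

**Theorem 1.** Fix a Schur stable plant and $M\ge4$. Let $\beta,\beta'$ be beliefs on $\Theta$ with $\beta(\theta)>0$ for some $\theta\ge4$. The following are equivalent.

1. $\beta\le_{\rm r}\beta'$.
2. $V(\tau,\beta)\le V(\tau,\beta')$ for all $\tau$, for every choice of discount factor, actions, action costs, and channel on $\Theta$ that satisfies Assumption 1.

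If the first statement fails, then one such problem has $V(\tau,\beta)>V(\tau,\beta')$ for every $\tau$.

*Proof.* Proposition 1 gives one direction. For the other, apply Lemma 5 to the repair problem of Lemma 4. The added identity kernel is TP2. □

The same construction shows that one misordered pair of rows can destroy monotonicity, however small the violation is.

**Theorem 2.** Fix a Schur stable plant, and let $\mu\not\le_{\rm r}\mu'$ be distributions on $\{0,\dots,d\}$. There is a scheduling problem with $M=d+6$, and a suitable discount factor, such that:

1. Rows $M-1$ and $M$ of one kernel are $\mu$ and $\mu'$, translated to $\{4,\dots,d+4\}$.
2. Every other pair of rows, in every kernel, is MLR ordered.
3. $V(\tau,e_{M-1})>V(\tau,e_M)$ for every $\tau$.

*Proof.* Let $\beta,\beta'$ be the translated distributions, and take the repair problem of Lemma 4 on $\{0,\dots,d+4\}$. Append modes $M-1$ and $M$. The existing actions fix these modes and have there the same success probability as in mode $d+4$. Their kernels remain TP2.

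Add one action with fee $4L$ and constant success probability. Its rows are $e_0$ for $\theta\le d+4$, then $\beta$, then $\beta'$. This action cannot occur in a cheap history, so the proof of Lemma 4 still gives $4L>U(\beta)>U(\beta')$ for small $\varepsilon$. We may also assume $K>8L$. No other action moves the two new modes, and hence
$$
U(e_{M-1})=4L+U(\beta)>4L+U(\beta')=U(e_M).
$$
Lemma 5 completes the proof. □

If $\mu\le_{\rm s}\mu'$, all kernels in Theorem 2 are stochastically monotone. With an observable mode, value iteration then gives a cost that increases with the mode. In that case the reversal is due entirely to the mode being hidden.

For instance, $\mu=(0.25,0.25,0.25,0.25)$ and $\mu'=(0.1,0.3,0.2,0.4)$ are a standard pair that is ordered by both hazard rate and reversed hazard rate, but not by MLR [10]. Here one can take $\eta=1/10$, $m=5/9$, and $n=5$, which gives ten modes and thirteen actions.

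Theorem 2 does not say that every non-TP2 problem is nonmonotone. It says that no weaker comparison between rows, applied regardless of their position in the mode set, guarantees monotonicity.

### D. Exact Order for Optimal Stopping

In the stopping problem we omit the action from $T$ and $\sigma$. The *gain* of a stopping rule is $c_{\rm stop}$ minus its expected cost. The optimal gain $W=c_{\rm stop}-V$ is bounded, nonnegative, and convex in the belief. Put $\nu=(1-\gamma)c_{\rm stop}$.

Let $\pi_{\tau,\beta}$ be the optimal rule that runs the filter from $(\tau,\beta)$ and continues exactly on $\mathcal C=\{W>0\}$. We study this rule when the true initial distribution is more favorable than $\beta$.

**Lemma 6.** Let Assumptions 1 and 2 hold. For $\alpha\le_{\rm r}\beta$, let $H(\tau,\alpha,\beta)$ be the gain of $\pi_{\tau,\beta}$ when the initial mode has law $\alpha$. Then $H$ is MLR decreasing in $\alpha$.

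*Proof.* For functions on the triples with $\alpha\le_{\rm r}\beta$, define
$$
(\mathcal Lv)(\tau,\alpha,\beta)=\nu-c_{\rm s}(\tau)+\gamma\sum_\zeta\sigma(\alpha,\zeta)\,v\big(y(\tau,\zeta),T(\alpha,\zeta),T(\beta,\zeta)\big).
$$
By Proposition 1, the successor triple stays in this domain and increases with the current triple and with $\zeta$. The failure probability increases with $\alpha$. Hence $\mathcal L$ preserves the class of functions that are jointly decreasing in the three arguments.

Since $\mathcal C$ is a lower set, the map
$$
v\mapsto\mathbb I\{(\tau,\beta)\in\mathcal C\}\max\{0,\mathcal Lv\}
$$
also preserves this class. It is a contraction on bounded functions, so its fixed point $v^*$ is decreasing.

The diagonal $\alpha=\beta$ is invariant, and there $v^*=W$ by uniqueness. For $(\tau,\beta)\in\mathcal C$, it follows that
$$
(\mathcal Lv^*)(\tau,\alpha,\beta)\ge(\mathcal Lv^*)(\tau,\beta,\beta)=W(\tau,\beta)>0 .
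$$
The maximum with $0$ can therefore be dropped. What remains is the policy evaluation equation for $H$, whose bounded solution is unique. Thus $H=v^*$. □

**Theorem 3.** Consider the stopping problem with any $M\ge1$.

1. Under Assumptions 1 and 2, $\beta\le_{\rm rh}\beta'$ implies $V(\tau,\beta)\le V(\tau,\beta')$. In particular, if stopping is optimal at $(\tau,\beta)$, it is optimal at $(\tau,\beta')$.
2. Fix a Schur stable plant and suppose $\beta\not\le_{\rm rh}\beta'$. There are $\gamma$, $c_{\rm stop}$, and a channel on $\Theta$ with the identity kernel such that, for all large $\tau$, stopping is strictly optimal at $(\tau,\beta)$ and continuing is strictly optimal at $(\tau,\beta')$.

*Proof.* For the first claim, fix $\tau$ and $k$. Let $g(\theta)$ be the gain of $\pi_{\tau,\beta^{\vee k}}$ from initial mode $\theta$. For $\theta\le k$ we have $e_\theta\le_{\rm r}e_k\le_{\rm r}\beta^{\vee k}$, so Lemma 6 gives $g(\theta)\ge g(k)$. Therefore
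$$
W(\tau,\beta)\ge\sum_\theta\beta(\theta)g(\theta)\ge\sum_\theta\beta^{\vee k}(\theta)g(\theta)=W(\tau,\beta^{\vee k}).
$$
Lemma 1 and convexity give $W(\tau,\beta')\le W(\tau,\beta)$.

For the second claim, the ratio $F/F'$ strictly increases between two adjacent points of $\{F'>0\}$. Hence there are $k$ and $t\in(0,1)$ with
$$
F(k)/F(k+1)<t<F'(k)/F'(k+1). \tag{6}
$$
Set $\lambda=1/2+\omega$ on the modes up to $k$, $\lambda=1/2$ on mode $k+1$, and $\lambda=1/4$ above it. Take $\gamma$ and $S$ as in Lemma 2, and put
$$
c_{\rm stop}=tJ_{1/2+\omega}(0)+(1-t)J_{1/2}(0).
$$
In a mode with success probability $\lambda$, a stopping time $N$ has gain
$$
q_\lambda\big(c_{\rm stop}-J_\lambda(\tau)\big)+\mathbb E_\lambda\big[\gamma^N\big(J_\lambda(\tau_N)-J_\lambda(\tau)\big)\big], \tag{7}
$$
where
$$
q_\lambda=\mathbb E_\lambda[1-\gamma^N]=(1-\gamma)\sum_{s\ge0}\gamma^s\,\mathbb P_\lambda(N>s).
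$$

*Continuing at $\beta'$.* Observe $n=\lceil\omega^{-1/4}\rceil$ outcomes. Stop if fewer than $3n/8$ are successes, and otherwise never stop. By Hoeffding's inequality, $q_{1/2+\omega}$ and $q_{1/2}$ tend to $1$, while $q_{1/4}\le(1-\gamma)n+e^{-n/32}$. Since $(1-\gamma)J_\lambda\le c_{\rm s}(\infty)$, the modes above $k+1$ contribute $O(n)=o(S)$. By (1) and (7), the gain is
$$
S\big(F'(k)-tF'(k+1)+o(1)\big),
$$
uniformly in $\tau$. This is positive for small $\omega$ by (6).

*Stopping at $\beta$.* By (6), we can choose $\eta>0$ such that
$$
\kappa:=t\beta(k+1)-(1+2\eta)(1-t)F(k)>0 .
$$
The log-likelihood ratio of success probability $1/2+\omega$ against $1/2$ has increments of size $O(\omega)$ and mean $O(\omega^2)$. At each time $s\le\omega^{-7/4}$, Hoeffding's inequality shows that the ratio exceeds $1+\eta$ with $\mathbb P_{1/2+\omega}$-probability at most $\exp(-c\omega^{-1/4})$, where $c>0$ depends only on $\eta$. Later times have total weight at most $\exp(-\omega^{-1/4})$ in $q_\lambda$.

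Every $N\ge1$ has $q_{1/2}\ge1-\gamma=\omega^{3/2}$. Hence, for small $\omega$ and all such $N$,
$$
q_{1/2+\omega}\le(1+\eta)q_{1/2}+o(\omega^{3/2})\le(1+2\eta)q_{1/2}.
$$
The first term of (7) is negative for the modes above $k+1$. Using $J_\lambda(\tau)\ge J_\lambda(0)$ and (1), the gain of every $N\ge1$ from $(\tau,\beta)$ is at most
$$
-\kappa S(1-\gamma)+4\big(c_{\rm s}(\infty)-c_{\rm s}(\tau)\big).
$$
For fixed small $\omega$, this is negative for all large $\tau$. □

## V. NUMERICAL EXAMPLE

Theorem 3 keeps Assumption 1. We now show that stochastic monotonicity cannot replace it, even for optimal stopping.

Take ${\rm A}=0$, ${\rm C}=1$, and ${\rm Q}={\rm R}=2$, so that $c_{\rm s}(0)=1$ and $c_{\rm s}(\tau)=2$ for $\tau\ge1$. Let $\gamma=0.9$, $c_{\rm stop}=16$, $\lambda=(0.5,0.5,0.5,0.5,0)$, and
$$
P_{\rm c}=\begin{pmatrix}1&0&0&0&0\\0.6&0&0&0.15&0.25\\0.6&0&0&0&0.4\\0&0&0&0&1\\0&0&0&0&1\end{pmatrix}.
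$$
This kernel is stochastically monotone. Only the rows of modes $1$ and $2$ are out of MLR order.

Start in mode $1$ or $2$ with $\tau\ge1$, and continue once. Any success after this first step reveals mode $0$. There it is optimal never to stop, at cost $14.5$ from holding time $0$ and $15.5$ otherwise. The only remaining choice is the number $k$ of further consecutive failures at which to stop.

For either first outcome, mode $0$ has joint probability $0.3$. Let $d$ be the joint probability of that outcome and of modes $3$ and $4$.

After a first failure, $d=0.325$ from mode $1$ and $d=0.4$ from mode $2$. The probability-weighted gain for $k\ge1$ is
$$
\sum_{s=0}^{k-1}\big(0.0825\cdot0.45^s-0.4d\cdot0.9^s\big)<0,
$$
so the scheduler stops at once.

After a first success, $d=0.075$ from mode $1$ and $d=0$ from mode $2$. The weighted gain for $k\ge1$ is
$$
0.3\,(1.5-0.5\cdot0.45^k)+d\Big(0.6-0.4\sum_{s=1}^{k-1}0.9^s\Big).
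$$
For $d=0$, the optimum is $0.45$, at $k=\infty$. For $d=0.075$, increasing $k$ by one changes the gain by $0.9^k(0.0825\cdot2^{-k}-0.03)$. The optimum is therefore $0.437625$, at $k=2$. Consequently,
$$
Q(\tau,e_1,0)=16.0061375>c_{\rm stop}>15.995=Q(\tau,e_2,0).
$$
The scheduler stops in the better mode and continues in the worse one. The extra chance of success from mode $1$ is harmful because it makes a failed channel look healthy.

## VI. CONCLUSION

We have established limits on the known monotonicity results for hidden channel modes. For general actions and at least five modes, the MLR order is exact under a mild support condition, and no weaker comparison of rows can replace TP2 across all mode sets. For optimal stopping, the exact order on beliefs is the reversed hazard rate order. Three questions remain open: the exact order for general actions when the smaller belief is confined to the four best modes, the weakest kernel condition for stopping problems, and the room for improvement when the discount factor is fixed.

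## APPENDIX

*Proof of Lemma 5.* Write $\phi_a$ for the fee of action $a$, and put $q(\beta)=K(1-\beta(0))$. For $0\le\eta\le1/2$, let $U^\eta$ be the repair value when every fee is lowered by $\eta$. Let $U^\eta_N$ be the same value with at most $N$ actions allowed. The latter is a minimum of finitely many linear functions.

Quitting at once costs at most $K$, so we need only consider policies that use at most $2K$ actions on average. Truncating such a policy and using Markov's inequality gives the first bound below, and restoring the fees gives the second:
$$
0\le U^\eta_N-U^\eta\le2K^2/N,\qquad0\le U-U^\eta\le2K\eta .
$$
In particular, $U^\eta$ is continuous and satisfies the dynamic programming equation. With $Y^\eta=q-U^\eta$ and $g_a=q-E_aq-\phi_a$, this equation reads
$$
Y^\eta=\max\big\{0,\ \max_a[g_a+\eta+E_aY^\eta]\big\}. \tag{8}
$$

In the scheduling problem, let $J(\tau,\beta)$ be the cost of waiting forever. By Lemma 2,
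$$
J=J_{1/2+\omega}(0)+(S/K)q+O(1),\qquad(1-\gamma)J=O(1),\qquad S\to\infty .
$$
Put $w=(K/S)(J-V)\ge0$. Since $J=c_{\rm s}+\gamma E_{\rm wait}J$, the Bellman equation becomes
$$
w=\max\big\{\gamma E_{\rm wait}w,\ \max_a[\tilde g_a+\gamma E_aw]\big\}, \tag{9}
$$where, uniformly in the state,
$$
\tilde g_a=(K/S)(J-c_{\rm s}-\gamma E_aJ)-\phi_a=g_a+o(1).
$$
It suffices to show that $w\to Y^0$ uniformly.

For each fixed $N$, induction in (9), starting from $w\ge0$, gives $w\ge q-U^0_N-o(1)$. This proves the lower bound.

For the upper bound, fix $\eta>0$. By the Weierstrass theorem, there is a polynomial $\tilde Y$ on the belief simplex with
$$
Y^\eta+\eta/2\le\tilde Y\le Y^\eta+\eta .
$$
Equation (8) gives $\tilde Y\ge\eta/2$ and $\tilde Y\ge g_a+\eta/2+E_a\tilde Y$. Thus $\tilde Y\ge\tilde g_a+\gamma E_a\tilde Y$ for small $\omega$.

Under the wait action, the belief is a martingale with increments $O(\omega)$. Taylor's theorem gives $E_{\rm wait}\tilde Y=\tilde Y+O(\omega^2)$. Since $(1-\gamma)\tilde Y\ge\eta\omega^{3/2}/2$, we also have $\tilde Y\ge\gamma E_{\rm wait}\tilde Y$ for small $\omega$.

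The right side of (9) is a monotone contraction, and $\tilde Y$ is a bounded supersolution. Therefore
$$
w\le\tilde Y\le Y^0+(2K+1)\eta .
$$
Since $\eta$ is arbitrary, the proof is complete. □
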